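# Inverse Problems on Wasserstein Space with One Generic Terminal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a terminal cost can be fixed in advance so that the value function at the initial time determines the equation it solves. We work on the torus, with unit diffusion and smooth time-independent coefficients. For mean field control with Hamiltonian $\frac\kappa2|p|^2+\nabla f\cdot p$, a Baire generic terminal cost of finite smoothness $q\ge6$ determines the constant $\kappa\geq 0$, the drift and an arbitrary smooth running cost simultaneously. No $C^\infty$ terminal cost does so. For the monotone Master Equation with a strictly convex Hamiltonian of at most quadratic growth, a generic terminal cost of the same smoothness determines a smooth nonlocal running cost when the Hamiltonian is known. It determines the Hamiltonian too, if this is analytic in the momentum and known to first order at zero momentum. Both uniqueness results hold for generic $C^\infty$ terminal costs when the unknowns satisfy Gevrey-type bounds.

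## 1. Introduction

Large populations of interacting agents are described by equations whose state variable is a probability measure. Cooperating agents lead to the Dynamic Programming Equation (DPE) of Mean Field Control. Competing agents lead to Mean Field Games (MFGs) [10] and their Master Equation [4]. In both cases the forward problem takes an operator $S$, consisting of a Hamiltonian and a running cost, and a terminal cost $G$, and produces a value function $U$.

Liu, Qian and Zhang [15] introduced the inverse problem of recovering $S$ from
$$\mathcal M_G(S)=U|_{t=0}.$$
For the DPE, they treat uncontrolled dynamics with a known drift and recover an analytic running cost. For the Master Equation, they add the terminal distribution to the data. They then recover local analytic running costs that share a static solution and, under further conditions, a quadratic Hamiltonian.

Related results for the MFG system recover local costs from the initial value function [14, 16], or from Cauchy data near a stationary state [13]. More recent work treats linear-quadratic games observed along trajectories [9], and the stability of master fields with known coefficients [6]. We know of no result recovering a general nonlocal running cost in either nonlinear equation from $\mathcal M_G(S)$ alone.

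In [15] the terminal cost is simply given. We regard it as a probe, and ask:

*Is there one terminal cost $G$, independent of the unknowns, for which $\mathcal M_G$ is injective?*

For smooth time-independent operators on the torus, in the classes defined in Section 2, we prove the following.

1. For the DPE with Hamiltonian $\frac\kappa2|p|^2+\nabla f\cdot p$, a generic $G$ of finite smoothness $q\ge 6$ determines the whole operator. The costs need not be convex, small or analytic, and the horizon is arbitrary.
2. For the monotone Master Equation, a generic $G$ determines the nonlocal running cost, and also the Hamiltonian under an analyticity and normalization condition. Neither the terminal distribution nor a static solution is used as data.
3. No $C^\infty$ terminal cost has the property in item 1. Generic $C^\infty$ terminal costs do work on any prescribed countable union of bounded families of operators.

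The use of one rough or random input has precedents for the wave equation [7], for systems parametrized by a dictionary [1, 2], and in [8]. The Baire argument is in the spirit of Lewy [11]. Here the output depends nonlinearly on the input and is observed at one time only, and the same input must separate every pair in an infinite-dimensional class.

Section 2 states the results, and Section 3 treats the forward and linearized problems. Section 4 contains the genericity argument. Sections 5 and 6 apply it to the DPE and to the Master Equation.

## 2. Main results and technical developments

### 2.1. Statement of the results

Fix $n\ge1$ and $T>0$. Let $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, and give $\mathcal P=\mathcal P(\mathbb T^n)$ the Wasserstein distance $W_1$. Let $\mathcal D$ be the set of positive $C^3$ probability densities, with the $C^3$ topology.

We write $\delta F(m,y)$ for the linear functional derivative, normalized by $\int\delta F(m,y)\,dy=0$, and $D_mF=\nabla_y\delta F$. A function $F(m)$ or $F(x,m)$ belongs to $\mathcal C^k$ if $\delta^jF$ exists for $0\le j\le k$ and has jointly continuous spatial derivatives of total order at most $k$. The largest of their supremum norms is $\|F\|_k$. Functions in $\mathcal C^\infty=\bigcap_k\mathcal C^k$ are called *smooth*. For a Hamiltonian we put
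$$\|H\|_k=\sup\frac{|H_p|}{1+|p|}+\max_{|\beta|\le k}\sup\frac{|\partial^\beta_{x,p}H|}{1+|p|^2}.$$
An operator is a pair $S=(H,F)$. It is *smooth* if $\|S\|_k=\|H\|_k+\|F\|_k$ is finite for every $k$. We consider two kinds.

**Control operators.** Here $F=F(m)$, $G=G(m)$, and
$$H(x,p)=\tfrac\kappa2|p|^2+\nabla f(x)\cdot p,\qquad \kappa\in[0,\infty),\quad \int f\,dx=0 .$$
The value function is
$$U(t_0,\mu)=\inf\Big\{\int_{t_0}^T\Big(\int\tfrac12|a|^2\,dm(t)+F(m(t))\Big)dt+G(m(T))\Big\},\tag{2.1}$$
subject to $\partial_tm=\Delta m+\operatorname{div}(m(\nabla f-\sqrt\kappa\,a))$ and $m(t_0)=\mu$. Its DPE is
$$-\partial_tU-\int\operatorname{div}_yD_mU\,dm+\int H(y,D_mU)\,dm=F(m),\qquad U(T,\cdot)=G .$$
The equation studied in [15, Section 4] is the case $\kappa=0$.

**Game operators.** Here $H_{pp}>0$, and $F(x,m)$ and $G(x,m)$ are monotone. For $F$ this means $\int(F(x,m)-F(x,m'))\,d(m-m')\ge0$. The Master Equation is
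$$-\partial_tU-\Delta_xU+H(x,\nabla_xU)-\int\operatorname{div}_yD_mU\,dm+\int D_mU\cdot H_p\big(y,\nabla_xU(t,y,m)\big)\,dm=F(x,m),$$
with $U(T,\cdot,\cdot)=G$. As in [4], $U$ is defined through the MFG system: $U(0,x,\mu)=u(0,x)$, where $(u,m)$ solves (3.1) below with $g=0$. Only the values at $\mu\in\mathcal D$ are used.

For $6\le q\le\infty$, let $\mathcal G_q$ be the closure in $\mathcal C^q$ of the smooth terminal costs, taken monotone in the game case. It is separable and completely metrizable, so its residual subsets are dense.

**Theorem 2.1.** *Let $6\le q<\infty$. There is a residual set of $G\in\mathcal G_q$ for which $\mathcal M_G$ is injective on the set of all smooth control operators.*

**Theorem 2.2.** *Let $6\le q<\infty$. There is a residual set of $G\in\mathcal G_q$ with the following property. Let $S_1,S_2$ be smooth game operators such that $K=H_1-H_2$ is real analytic in $p\in\mathbb R^n$ for each $x$, and*
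$$K(x,0)=0,\qquad K_p(x,0)=0.\tag{2.2}$$
*Then $\mathcal M_G(S_1)=\mathcal M_G(S_2)$ implies $S_1=S_2$.*

If the Hamiltonian is known, then $K=0$ and no analyticity is required.

Call a family of smooth operators *$\sigma$-bounded* if it is a countable union of sets on each of which every norm $\|\cdot\|_k$ is bounded. An example is the Gevrey-type family of all $S$ with $\|S\|_k\le C^{k+1}(k!)^C$ for all $k$, where $C$ may depend on $S$.

**Theorem 2.3.**

*(i) For every $\sigma$-bounded family, Theorems 2.1 and 2.2 hold with $q=\infty$ for operators in that family.*

*(ii) In the control case, fix $G\in\mathcal C^\infty$, $\kappa=0$ and any smooth $f$. Then $F\mapsto\mathcal M_G(H,F)$ is a bijection of $\mathcal C^\infty$. Consequently, no smooth $G$ makes $\mathcal M_G$ injective on all smooth control operators.*

**Remark 2.4.** Neither condition in (2.2) can be omitted. Adding the same function of $x$ to $H$ and $F$ leaves $U$ unchanged. If $H=H(p)$ and $F=0$, adding $\xi\cdot p/T$ to $H$, with $\xi\in\mathbb Z^n$, translates the solutions of (3.1) by $t\xi/T$. This is invisible at $t=0$ and $t=T$.

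The theorems give uniqueness only, with no stability estimate. Local couplings $F(x,m(x))$ are not covered.

### 2.2. Technical developments

Let $\Phi(\mu)$ be the terminal distribution reached from $\mu$. We add to $G$ a narrow ridge along a hyperplane $\{m:\int\varphi\,dm=c\}$. The data then acquire a sharp feature at those $\mu$ for which $\Phi(\mu)$ lies on the hyperplane. An operator from a bounded smooth family cannot imitate this feature at other initial measures. A generic $G$ therefore reveals $\Phi$, and also the linear response to every change of terminal cost, although only one terminal cost is used. The argument rests on the gap in regularity between $G$ and the unknowns.

The high-frequency part of the response gives $H_{pp}$. Comparing the time derivatives of two solutions gives the running cost. In the control case, time reversal gives the drift.

## 3. The forward and linearized problems

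### 3.1. Regular initial distributions

Put $(\mathsf F,\mathsf G)=(F,G)$ for games and $(\mathsf F,\mathsf G)=(\delta F,\delta G)$ for control. For $\mu\in\mathcal D$ and $g\in C^3(\mathbb T^n)$, consider
$$\begin{cases}-\partial_tu-\Delta u+H(x,\nabla u)=\mathsf F(x,m(t)),\\ \partial_tm-\Delta m-\operatorname{div}(mH_p(x,\nabla u))=0,\\ m(0)=\mu,\qquad u(T)=\mathsf G(\cdot,m(T))+g.\end{cases}\tag{3.1}$$
We seek $(u,m)$ in $X^2$, where $X=C^{1+\alpha/2,2+\alpha}([0,T]\times\mathbb T^n)$ and $\alpha\in(0,1)$ is fixed.

Write $b=H_p(x,\nabla u)$, $A=H_{pp}(x,\nabla u)$ and $\mathsf F'\rho=\int\delta\mathsf F(x,m(t),y)\rho(t,y)\,dy$, and define $\mathsf G'$ similarly at $m(T)$. The linearized problem with *data* $(\rho_0,g)$, where $\int\rho_0=0$, is
$$\begin{cases}-\partial_tv-\Delta v+b\cdot\nabla v=\mathsf F'\rho,\\ \partial_t\rho-\Delta\rho-\operatorname{div}(\rho b+mA\nabla v)=0,\\ \rho(0)=\rho_0,\qquad v(T)=\mathsf G'\rho(T)+g.\end{cases}\tag{3.2}$$
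Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mathbb T^n)$. If $\rho_0=0$, differentiating $\langle v,\rho\rangle$ in time gives
$$-\langle g,\rho(T)\rangle=\iint mA\nabla v\cdot\nabla v+\int_0^T\langle\mathsf F'\rho,\rho\rangle\,dt+\langle\mathsf G'\rho(T),\rho(T)\rangle.\tag{3.3}$$

In the game case, every solution of (3.1) with $g=0$ is called *selected*. In the control case we also require $(m,-\sqrt\kappa\nabla u)$ to minimize (2.1). We call $\mu$ *regular* for $(S,G)$ if there is exactly one selected solution, and (3.2) with zero data has only the zero solution. We then write $\Phi(\mu)=m(T)$.

We also need operators of finite smoothness. Let $\mathcal S^k$ consist of the $C^k$ operators with $\|S\|_k<\infty$, allowing $H_{pp}\ge0$ for games. Give it the $C^k_{\rm loc}$ topology in $H$ and the $\mathcal C^k$ topology in $F$. By the Arzelà–Ascoli theorem, a set bounded in $\|\cdot\|_{k+1}$ has compact closure in $\mathcal S^k$.

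**Lemma 3.1.** *Let $(S,G,\mu)\in\mathcal S^6\times\mathcal G_6\times\mathcal D$. A selected solution exists, and the following hold.*

*(a) In the control case, selected solutions of a convergent sequence of triples have a subsequence converging in $X^2$ to a selected solution. For fixed $(S,G)$, the terminal densities of all selected solutions lie in a compact subset of $\mathcal D$.*

*(b) The regular triples form an open set. Near such a triple and for small $g$, (3.1) has a locally unique solution $Z(S,G;\mu,g)$, which is the selected one when $g=0$. Its derivatives in $(\mu,g)$ of order at most $k-4$ are jointly continuous in all arguments when $(S,G)$ ranges over $\mathcal S^k\times\mathcal G_k$, $k\geq6$. The first derivative solves (3.2).*

*(c) For fixed $(S,G)$, regular densities are dense in $\mathcal D$. For games, and for $\kappa=0$, every density is regular.*

*(d) In the control case, the derivative of $U(0,\cdot)$ at a regular $\mu$ is $\rho_0\mapsto\langle u(0),\rho_0\rangle$.*

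*Proof.* For games, a classical solution exists because the couplings are regularizing and $|H_p|\le C(1+|p|)$ [10, Section 2]. The monotonicity argument of [10] shows that two solutions have the same drift, so they coincide. For $\kappa=0$ the system is triangular and the optimal control is zero.

For $\kappa>0$ we use the following results of Briani and Cardaliaguet [3, Propositions 3.1 and 3.2, Theorem 4.3]. They hold for uniformly convex Hamiltonians and costs of our regularity, with no convexity of the costs.

* Minimizers exist, and each has the form $(m,-\sqrt\kappa\nabla u)$ for a classical solution of (3.1) with $g=0$.
* If $t_0<t_1<T$, the restriction to $[t_1,T]$ of a minimizer on $[t_0,T]$ is the unique minimizer starting from $m(t_1)$. Its linearized problem with zero data has only the zero solution.

Their normalization of $\delta$ differs from ours, which changes $u$ and $v$ only by functions of time.

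(a) The costs are bounded in $C^6_x$ and $|H_x|\le C|p|$. The maximum principle bounds $\nabla u$, and bootstrapping bounds $u$ in $L^\infty_tC^5_x$, independently of $\mu$. Schauder estimates then bound $(u,m)$ in $C^{1+\alpha'/2,2+\alpha'}$, for $\alpha<\alpha'<1$, in terms of $\|\mu\|_{C^3}$. This gives a convergent subsequence. Its limit is optimal, because the cost of any fixed Lipschitz feedback is continuous in the triple. Interior estimates and Harnack's inequality bound $m(T)$ in $C^{3+\alpha}$ and from below, independently of $\mu$.

(b) View the residual of (3.1) as a map on pairs in $X^2$ with $m>0$ and $\int m(t)=1$. It takes values in $(C^{\alpha/2,\alpha})^2\times(C^{2+\alpha})^2$, with zero mean in the components belonging to $m$. Its derivatives in $(u,m,\mu,g)$ up to order $k-4$ are continuous jointly with $(S,G)$.

Without $\mathsf F'$ and $\mathsf G'$, its linearization in $(u,m)$ is triangular, and invertible by Schauder theory. These two terms are compact. The linearization is thus Fredholm of index zero, and invertible at a regular triple. The implicit function theorem with parameters gives $Z$, and invertibility persists nearby. Nearby selected solutions lie on this branch, by uniqueness for games and by (a) for control.

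(c) For games, (3.3) with zero data gives $A\nabla v=0$, hence $\rho=0$ and $v=0$. For $\kappa=0$ we have $A=0$, with the same conclusion. For $\kappa>0$, start a minimizer from a smooth $\mu\in\mathcal D$ at time $-\tau$. By [3], $m(0)$ is regular. Since $m$ is bounded in $C^{(3+\alpha)/2,3+\alpha}$ uniformly in $\tau\le1$, we have $m(0)\to\mu$ in $C^3$ as $\tau\to0$.

(d) By (b), $U(0,\cdot)$ is differentiable near $\mu$. Freezing the optimal feedback gives a majorant that touches it at $\mu$. The derivative of this majorant is
$$\iint\big(\tfrac\kappa2|\nabla u|^2+\mathsf F\big)\rho+\langle\mathsf G,\rho(T)\rangle,$$
where $\partial_t\rho=\Delta\rho+\operatorname{div}(\rho b)$ and $\rho(0)=\rho_0$. By the equation for $u$, this equals $\langle u(0),\rho_0\rangle$. ∎

### 3.2. Auxiliary results

We need a variant of the classical backward uniqueness theorem [12] that allows a memory term.

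**Lemma 3.2.** *If $z\in X$, $z(0)=0$, and*
$$\|(\partial_t+\Delta)z(t)\|_{L^2}^2\le C\Big(\|z(t)\|_{H^1}^2+\int_0^t\|z(s)\|_{H^1}^2ds\Big)\quad\text{on }[0,T],$$
*then $z=0$.*

*Proof.* Take $0<\tau\le T$ with $4C\tau(1+\tau)\le1$. Let $\zeta(t)$ be a cutoff equal to $1$ on $[0,\tau/2]$ and to $0$ near $\tau$. Put
$$\phi=\tfrac\lambda2(t-\tau)^2,\qquad y=e^\phi\zeta z,\qquad B=\Delta-\phi',\qquad R=e^\phi(\partial_t+\Delta)(\zeta z)=\partial_ty+By.$$
With norms in $L^2((0,\tau)\times\mathbb T^n)$, integration by parts gives
$$\|R\|^2=\|\partial_ty\|^2+\|By\|^2+\lambda\|y\|^2,\qquad \|\nabla y\|^2\le\|By\|\|y\|+\lambda\tau\|y\|^2 .$$
Hence $I_\lambda:=\int_0^{\tau/2}e^{2\phi}\|z\|_{H^1}^2\,dt\le2\tau\|R\|^2$ for large $\lambda$. Since $\phi$ decreases, the hypothesis gives
$$\|R\|^2\le C(1+\tau)I_\lambda+C'e^{2\phi(\tau/2)},$$
with $C'$ independent of $\lambda$. Thus $e^{-2\phi(\tau/2)}I_\lambda$ stays bounded as $\lambda\to\infty$, and $z=0$ on $[0,\tau/2]$. The argument can be restarted at any time before $T$ up to which $z$ vanishes. ∎

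**Lemma 3.3.** *Let $S$ be smooth, $G\in\mathcal G_6$, and $\mu$ regular. Let $(v,\rho)$ solve (3.2).*

*(i) If $g=0$ and $\rho(T)=0$, then $\rho_0=0$.*

*(ii) If $\rho_0=0$ and $\nabla v(0)=0$, then $g$ is constant.*

*(iii) Suppose $H_{pp}>0$. If $\rho_0=0$ and $\langle g,\rho(T)\rangle=0$, then $\rho=0$, and $v\equiv g$ is constant.*

*(iv) Let $\rho_0=0$ and $g_N=\chi(x)\cos(2\pi N\xi\cdot x)$, with $\chi$ smooth and $\xi\in\mathbb Z^n\setminus\{0\}$. The corresponding solutions satisfy*
$$\lim_{N\to\infty}\langle g_N,\rho_N(T)\rangle=-\frac1{4|\xi|^2}\int\chi^2\,m(T)\,A(T)\xi\cdot\xi\,dx .$$

*Proof.* Bootstrapping gives $u\in L^\infty_tC^5_x$, which justifies the estimates below.

(i) Here $v(T)=0$, so $\|v(t)\|_{H^2}\le C\int_t^T\|\rho\|_{L^2}$. Apply Lemma 3.2 to $z(t)=\rho(T-t)$.

(ii) The energy estimate gives $\|\rho(t)\|_{L^2}^2\le C\int_0^t\|\nabla v\|_{L^2}^2$. Lemma 3.2 applied to $z=v-\int v\,dx$ gives $\nabla v=0$. Hence $\rho=0$, and $g=v(T)$ is constant.

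(iii) For games, (3.3) gives $\nabla v=0$. Then $\rho=0$ and $\partial_tv=0$.

For control, associate with a vector field $Y$ the solution $\rho^Y$ of
$$\partial_t\rho^Y-\Delta\rho^Y-\operatorname{div}(\rho^Yb+\kappa mY)=0,\qquad\rho^Y(0)=0,$$
and define the symmetric form
$$Q(Y,Y')=\kappa\iint mY\cdot Y'+\int_0^T\langle\mathsf F'\rho^Y,\rho^{Y'}\rangle\,dt+\langle\mathsf G'\rho^Y(T),\rho^{Y'}(T)\rangle .$$
Then $Q(Y,Y)$ is the second variation of the cost at the minimizing density and flux $(m,ma)$, in the admissible direction $(\rho^Y,\rho^Ya-\sqrt\kappa\,mY)$. So $Q\ge0$.

As in (3.3), $Q(\nabla v,Y)=-\langle g,\rho^Y(T)\rangle$. This vanishes for $Y=\nabla v$, and hence for every $Y$ by the Cauchy–Schwarz inequality. For smooth $\psi$, the choice $\kappa mY=\nabla\psi-t\nabla\Delta\psi-tb\Delta\psi$ gives $\rho^Y=t\Delta\psi$. Thus $\langle g,\Delta\psi\rangle=0$ for all $\psi$, and $g$ is constant. Since $\mu$ is regular, $(v,\rho)=(g,0)$.

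(iv) Let $(\tilde v,\tilde\rho)$ solve (3.2) with $\mathsf F'$ and $\mathsf G'$ removed. Put $\Lambda=4\pi^2N^2|\xi|^2$ and $v^0=e^{-\Lambda(T-t)}g_N$. The function $v^0$ satisfies the equation for $\tilde v$ up to an error $O(Ne^{-\Lambda(T-t)})$, which is $O(1/N)$ in $L^1_tL^2_x$. Hence $\nabla(\tilde v-v^0)\to0$ in $L^2_{t,x}$, and
$$-\langle g_N,\tilde\rho(T)\rangle=\iint mA\nabla\tilde v\cdot\nabla\tilde v\longrightarrow\frac1{4|\xi|^2}\int\chi^2m(T)A(T)\xi\cdot\xi\,dx .$$
Also $\nabla\tilde v\rightharpoonup0$ in $L^2_{t,x}$, so $\tilde\rho\rightharpoonup0$ in $H^1(0,T;H^{-1})$. The map $\rho\mapsto(\mathsf F'\rho,\mathsf G'\rho(T))$ is compact from that space into $C^{\alpha/2,\alpha}\times C^{2+\alpha}$. Invertibility of the linearization now gives $(v_N-\tilde v,\rho_N-\tilde\rho)\to0$ in $X^2$. ∎

## 4. Generic terminal costs

This section applies to each of the two kinds of operator. Let $\mathcal S$ be the set of all smooth operators if $q<\infty$, and a fixed $\sigma$-bounded family if $q=\infty$. The proofs of Theorems 2.1 and 2.2 will then also prove Theorem 2.3(i).

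### 4.1. The ridge argument

Let $\mathcal T$ be the set of real trigonometric polynomials with rational coefficients, and $\mathcal T_0$ its subset with mean zero. A *rational segment* is a path $\mu_s=(1-s)\mu_0+s\mu_1$, $0\le s\le1$, with endpoints in $\mathcal T\cap\mathcal D$.

For $\pi=(S_1,S_2)$ and $Z_i=(u_i,m_i)$, an *observable* $\Theta(\pi;Z_1,Z_2)$ is one of the following countably many expressions. Here $\psi\in\mathcal T$, $\beta$ is a multi-index, and the last expression is used only for games.
$$\langle\psi,u_1(0)-u_2(0)\rangle,\tag{O1}$$
$$\langle\psi,m_1(T)-m_2(T)\rangle,\tag{O2}$$
$$\big\langle\psi,\partial_p^\beta(H_1-H_2)(\cdot,\nabla u_1(T))\big\rangle,\tag{O3}$$
$$\int\big[(F_1-F_2)(x,m_1(T))-(F_1-F_2)(x,m_1(0))\big]dx.\tag{O4}$$
Suppose every point of a rational segment is regular for both $(S_1,G)$ and $(S_2,G)$. For $\varphi\in\mathcal T_0$ and small $\lambda_1,\lambda_2$, define
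$$\theta(s,\lambda_1,\lambda_2)=\Theta\big(\pi;Z(S_1,G;\mu_s,\lambda_1\varphi),Z(S_2,G;\mu_s,\lambda_2\varphi)\big),$$
$$\theta_i(s)=\partial_{\lambda_i}\theta(s,0,0),\qquad L_i(s)=\langle\varphi,\Phi_i(\mu_s)\rangle .$$

**Theorem 4.1.** *There is a residual set $\mathcal R\subset\mathcal G_q$ with the following property. Let $G\in\mathcal R$ and $\pi\in\mathcal S^2$. For every observable, every $\varphi$ and every segment as above such that $\theta(\cdot,0,0)\equiv0$:*

*(a) $(L_1-L_2)\,\theta_1L_1'\equiv0$;*

*(b) if $L_1\equiv L_2$, then $(\theta_1+\theta_2)L_1'\equiv0$.*

*Proof.* **Countable reduction.** Fix $\Theta$, $\varphi$ and a rational segment. If $q<\infty$, let $k=q+5+|\beta|$, with $\beta=0$ except in (O3), and cover $\mathcal S^2$ by countably many compact subsets $\mathcal K_0$ of $(\mathcal S^k)^2$. If $q=\infty$, cover it by countably many sets $\mathcal K_0$ that are compact for convergence in all the spaces $(\mathcal S^k)^2$.

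The pairs $(\pi,G)\in\mathcal K_0\times\mathcal G_q$ for which the whole segment is regular for both operators form an open set. By separability, this set is a countable union of products $\mathcal K\times\mathcal V$ with $\mathcal K$ compact and $\mathcal V$ open.

Fix such a product and rational numbers $c$ and $\eta>0$. Call $(\pi,G)\in\mathcal K\times\mathcal V$ *bad* if $\theta(\cdot,0,0)\equiv0$, $L_1(0)\le c\le L_1(1)$, and one of the following holds throughout $[0,1]$:
$$\text{(A)}\quad|L_2-c|\ge\eta,\ \ |\theta_1L_1'|\ge\eta;\qquad\qquad\text{(B)}\quad L_2=L_1,\ \ |(\theta_1+\theta_2)L_1'|\ge\eta .$$
If (a) or (b) fails, then $(\pi,G)$ is bad for a short rational subsegment, suitably oriented, and some choice of the other parameters.

Let $\mathcal B$ be the set of $G$ that occur in a bad pair. Badness is a closed condition by Lemma 3.1(b), and $\mathcal K$ is compact. So $\mathcal B$ is relatively closed in $\mathcal V$. There are countably many sets $\mathcal B$, and it suffices to show that each has empty interior.

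**Choice of scales.** Suppose the interior of $\mathcal B$ is nonempty, and choose a smooth $G_0$ in it. Put $\ell(m)=\int\varphi\,dm$. In the game case, after adding a small multiple of $\varphi(x)\ell(m)$, we may assume that $G_0-\tau\varphi\ell$ is monotone for some $\tau>0$.

Let $\theta^0_\pi$ be the function $\theta$ for $(\pi,G_0)$. By compactness, these functions are defined for $\lambda_1,\lambda_2$ in a fixed neighbourhood of zero, with $C^2$ norms bounded by a constant $C$. The functions $h_\pi=\theta^0_\pi(\cdot,0,0)$ are bounded in $C^r[0,1]$. Here $r=q+1$ if $q<\infty$, and $r$ is arbitrary if $q=\infty$. With $\sup\emptyset=0$, set
$$\omega(\varepsilon)=\sup\{\|h_\pi'\|_\infty:\pi\in\mathcal K,\ \|h_\pi\|_\infty\le2C\varepsilon\},\qquad N=\Big(1+\frac{\omega(\varepsilon)}\varepsilon\Big)\log\frac1\varepsilon .$$
Interpolation gives $\omega(\varepsilon)\le C_r\varepsilon^{1-1/r}$. Therefore, as $\varepsilon\to0$,
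$$N\to\infty,\qquad\varepsilon+\omega(\varepsilon)=o(\varepsilon N),\qquad\varepsilon N^j\to0\quad\text{for every integer }0\le j\le q.\tag{4.1}$$

**The ridge.** Take $\chi\in C_c^\infty(-1,1)$ with $|\chi|\le1$ and $\chi'(0)=1$. Put $\gamma(z)=\varepsilon\chi(N(z-c))$ and
$$G_\varepsilon=G_0+\gamma(\ell(m))\varphi(x)\quad\text{(games)},\qquad G_\varepsilon=G_0+\int_0^{\ell(m)}\gamma(z)\,dz\quad\text{(control)}.$$
In both cases $\mathsf G_\varepsilon=\mathsf G_0+\gamma(\ell(m))\varphi$. For games, $G_\varepsilon$ is monotone once $\|\gamma'\|_\infty\le\tau$. By (4.1), $G_\varepsilon\to G_0$ in $\mathcal G_q$. So for small $\varepsilon$ there is a bad pair $(\pi_\varepsilon,G_\varepsilon)$. Denote its functions by $L_i^\varepsilon$ and $\theta_i^\varepsilon$, and write $\theta^0=\theta^0_{\pi_\varepsilon}$.

The selected solutions for $G_\varepsilon$ solve (3.1) for $G_0$ with
$$g=\lambda_i(s)\varphi,\qquad\lambda_i(s)=\gamma(L_i^\varepsilon(s)),\qquad|\lambda_i|\le\varepsilon .$$
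They approach the selected solutions for $G_0$ uniformly on $\mathcal K\times[0,1]$. Local uniqueness, which is uniform on this compact set, places them on the branches defining $\theta^0$. Since the pair is bad, and $\Theta$ does not involve the terminal cost explicitly,
$$\theta^0(s,\lambda_1(s),\lambda_2(s))=0\qquad(0\le s\le1).\tag{4.2}$$
It follows that $\|h_{\pi_\varepsilon}\|_\infty\le2C\varepsilon$. Hence the partial derivative $\partial_s\theta^0$, at the points in (4.2), is bounded by $\omega(\varepsilon)+2C\varepsilon$. Differentiating (4.2) and using (4.1), we get
$$\partial_{\lambda_1}\theta^0\,\lambda_1'+\partial_{\lambda_2}\theta^0\,\lambda_2'=o(\varepsilon N)\quad\text{uniformly in }s.\tag{4.3}$$

Choose $s$ with $L_1^\varepsilon(s)=c$. There $\lambda_1'=\varepsilon N(L_1^\varepsilon)'$. In case (A), $\lambda_2\equiv0$ once $N\eta>1$. In case (B), $\lambda_2\equiv\lambda_1$. By joint continuity and compactness, $(L_1^\varepsilon)'$ is bounded and $\partial_{\lambda_i}\theta^0=\theta_i^\varepsilon+o(1)$ at the points in (4.2). Dividing (4.3) by $\varepsilon N$ now gives $\eta\le o(1)$ in both cases, a contradiction. ∎

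### 4.2. Consequences of equal measurements

For the rest of this section, let $G\in\mathcal R$, $S_1,S_2\in\mathcal S$ and $\mathcal M_G(S_1)=\mathcal M_G(S_2)$. Let $\mathcal O\subset\mathcal D$ be the open dense set of densities that are regular for both operators.

**Corollary 4.2.** *The following hold on $\mathcal O$.*

*(a) $\nabla u_1(0)=\nabla u_2(0)$ and $\Phi_1=\Phi_2=:\Phi$. In particular $u_1(T)=u_2(T)$.*

*(b) Suppose an observable vanishes on the selected solutions for every $\mu\in\mathcal O$. Then its derivative in $g$ at $g=0$ vanishes, the same $g$ being used in both systems.*

*(c) Solutions of the two linearized problems with the same $C^3$ data $(\rho_0,g)$ satisfy $\rho_1(T)=\rho_2(T)$ and $\nabla v_1(0)=\nabla v_2(0)$. For games, $v_1(0)=v_2(0)$.*

*Proof.* For games, (O1) vanishes for all $\psi\in\mathcal T$ by hypothesis. For control, it vanishes for $\psi\in\mathcal T_0$ by Lemma 3.1(d). This gives the first identity in (a).

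By continuity, it suffices to prove the other claims at $\mu\in\mathcal O\cap\mathcal T$. Choose a small nonzero $\sigma\in\mathcal T_0$ so that $\mu_s=\mu+s\sigma$ stays in $\mathcal O$. Then $L_1'(0)=\langle\varphi,\nu\rangle$, where $\nu=d\Phi_1(\mu)\sigma$ has mean zero and is nonzero by Lemma 3.3(i).

(a) Suppose $\Phi_1(\mu)\ne\Phi_2(\mu)$. Choose $\varphi\in\mathcal T_0$ orthogonal neither to their difference nor to $\nu$. By Lemma 3.3(ii), the response $v_1(0)$ to the data $(0,\varphi)$ is nonconstant. So $\theta_1(0)=\langle\psi,v_1(0)\rangle\neq0$ in (O1) for some $\psi\in\mathcal T_0$. This contradicts Theorem 4.1(a).

(b) Let $J(g)$ be the derivative in question. Theorem 4.1(b) gives $J(\varphi)\langle\varphi,\nu\rangle=0$ for all $\varphi\in\mathcal T_0$. The $\varphi\in\mathcal T_0$ with $\langle\varphi,\nu\rangle\ne0$ are dense among $C^3$ functions of mean zero, so $J$ vanishes on all such functions. A constant $g$ shifts both $u_i$ equally and changes no observable.

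(c) Differentiate (O1) and (O2) in $\mu$, and apply (b) to differentiate them in $g$. ∎

**Lemma 4.3.**

*(a) For $\mu\in\mathcal O$ and all $x$, $(H_1-H_2)_{pp}(x,\nabla u_1(T,x))=0$.*

*(b) If $H_1=H_2=H$ and $H_{pp}>0$, then $D=\mathsf F_1-\mathsf F_2$ is independent of $x$. For games, also $D(\Phi(\mu))=D(\mu)$ on $\mathcal D$.*

*Proof.* (a) By Corollary 4.2(c), the limits in Lemma 3.3(iv) agree for all $\chi$ and $\xi$. The claim follows since $m_1(T)=m_2(T)>0$.

(b) Take $\mu\in\mathcal O\cap\mathcal T$. Since $\mu$ is smooth and $u_i(T)\in C^6$, Schauder theory gives $u_i,m_i\in C^{(5+\alpha)/2,5+\alpha}$. The operators do not depend on time. Thus $W_i=(\partial_tu_i,\partial_tm_i)$ solves (3.2) for $S_i$, with some $C^3$ data.

At $t=0$ and $t=T$, the two solutions have the same $m$ and the same $\nabla u$. By (3.1),
$$(W_1-W_2)(0)=(-D(\cdot,\mu),0),\qquad(W_1-W_2)(T)=(-D(\cdot,\Phi(\mu)),0).$$
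Let $\widetilde W$ solve (3.2) for $S_1$ with the data of $W_2$. By Corollary 4.2(c), $\widetilde W=W_2$ at both endpoints, except for a possible constant in the first component at $t=0$ in the control case.

So $(v,\rho)=W_1-\widetilde W$ solves (3.2) for $S_1$ with $\rho(0)=\rho(T)=0$. By Lemma 3.3(iii), $v$ is constant. This proves both claims at $\mu$. They extend by density. ∎

## 5. The inverse problem for the Dynamic Programming Equation

### 5.1. The uncontrolled equation and smooth terminal costs

Let $\kappa=0$, and let $P_t$ be the semigroup of $\partial_tm=\Delta m+\operatorname{div}(m\nabla f)$. Then $P_tm$ converges exponentially, uniformly in $m$, to the probability density $\bar m\propto e^{-f}$. Moreover,
$$U(0,\cdot)=G\circ P_T+\mathcal IF,\qquad\mathcal IF(m)=\int_0^TF(P_tm)\,dt .$$

**Lemma 5.1.** *The map $\mathcal I$ is injective on $C(\mathcal P)$ and is a bijection of $\mathcal C^\infty$.*

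*Proof.* If $\mathcal IF=0$, then $\int_s^{s+T}F(P_tm)\,dt=0$ for all $s\ge0$. Differentiating at $s=0$ gives $F=F\circ P_T$. By iteration $F\equiv F(\bar m)$, and so $F=0$.

For $B\in\mathcal C^\infty$, the derivative $\delta^l(B\circ P_t)$ is obtained from $\delta^lB(P_tm,\cdot)$ by applying the dual semigroup and subtracting the mean in each spatial variable. Hence composition with $P_t$, and also $\mathcal I$, preserve $\mathcal C^\infty$. Modulo constants, the dual semigroup decays exponentially in every Sobolev norm. Therefore $\|B\circ P_t-B(\bar m)\|_k$ decays exponentially for every $k$.

Given $W\in\mathcal C^\infty$, take $B(m)=\int(\Delta-\nabla f\cdot\nabla)\delta W(m,\cdot)\,dm$. Then $B$ is smooth, $B(P_tm)=\frac d{dt}W(P_tm)$, and $B(\bar m)=0$. Thus
$$F=\frac{W(\bar m)}T-\sum_{j\ge0}B\circ P_{jT}$$
converges in $\mathcal C^\infty$. Applying $\mathcal I$ makes the sum telescope, and gives $\mathcal IF=W$. ∎

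*Proof of Theorem 2.3(ii).* Since $G\circ P_T$ is smooth, bijectivity follows from Lemma 5.1. In particular, every smooth function on $\mathcal P$ is the measurement of some smooth operator with any prescribed $f$. ∎

### 5.2. Proof of Theorem 2.1

Let $G\in\mathcal R$ and $S_1,S_2\in\mathcal S$, with $V:=U_1(0,\cdot)=U_2(0,\cdot)$. Lemma 4.3(a) gives $\kappa_1=\kappa_2=:\kappa$.

If $\kappa=0$, the two semigroups agree at time $T$ by Corollary 4.2(a). Their equilibria therefore agree, so $f_1=f_2$. Lemma 5.1 gives $F_1=F_2$. Assume from now on that $\kappa>0$.

**Time reversal.** We use an identity familiar from the theory of Schrödinger bridges [5]. Put
$$E_i(\mu)=\int\mu(\log\mu+f_i)\,dx,\qquad\mathcal E_i=V+G+\frac2\kappa E_i .$$
Let $(m,a)$ be optimal for $S_i$, leading from $\mu\in\mathcal D$ to $\nu$. Set $Y=\nabla(\log m+f_i)$ and $w=\sqrt\kappa\,a-Y$, so that $\partial_tm+\operatorname{div}(mw)=0$. The reversed path $m(T-t)$ is admissible from $\nu$, with control
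$$\hat a(t)=\kappa^{-1/2}(Y-w)(T-t).$$
It has the same integral of $F_i$. Its kinetic cost exceeds the original one by
$$\frac1{2\kappa}\iint m\big(|Y-w|^2-|Y+w|^2\big)=-\frac2\kappa\iint m\,w\cdot Y=-\frac2\kappa\big(E_i(\nu)-E_i(\mu)\big).$$
Its terminal cost is $G(\mu)$ in place of $G(\nu)$. Comparing its total cost with $V(\nu)$ yields
$$\mathcal E_i(\nu)\le\mathcal E_i(\mu).\tag{5.1}$$
If equality holds, the reversed path is optimal. Its terminal condition is then $\hat a(T)=-\sqrt\kappa\,\nabla\mathsf G(\cdot,\mu)$, which reads
$$\nabla\Big(u_i(0)+\mathsf G(\cdot,\mu)+\frac2\kappa(\log\mu+f_i)\Big)=0.\tag{5.2}$$

**The drift.** By Lemma 3.1(a), there is a compact set $\mathcal Q\subset\mathcal D$ containing all optimal terminal densities for $S_1$. Let $\mu$ minimize the continuous function $\mathcal E_1+\mathcal E_2$ on $\mathcal Q$.

Approximate $\mu$ by points of $\mathcal O$, and apply Lemma 3.1(a) and Corollary 4.2(a). We obtain selected solutions from $\mu$ for the two operators, with the same $\nabla u(0)$ and the same terminal density $\nu\in\mathcal Q$. By the choice of $\mu$, equality holds in (5.1) for both $i$. Subtracting the two identities (5.2) gives $\nabla f_1=\nabla f_2$.

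**The running cost.** Now $H_1=H_2$. By Lemma 4.3(b), $\delta(F_1-F_2)$ does not depend on the spatial variable. Hence $F_1-F_2$ is a constant $c$. Then $0=U_1(0,\cdot)-U_2(0,\cdot)=cT$, so $c=0$. ∎

## 6. The inverse problem for the MFG Master Equation

*Proof of Theorem 2.2.* Let $G\in\mathcal R$, and let $S_1,S_2\in\mathcal S$ satisfy the hypotheses and have equal measurements. Here $\mathcal O=\mathcal D$.

**The Hamiltonian.** We claim that
$$\partial_p^\beta K(x,\nabla u_1(T,x))=0\qquad\text{for all }|\beta|\ge2,\ x\in\mathbb T^n,\ \mu\in\mathcal D.\tag{6.1}$$
For $|\beta|=2$ this is Lemma 4.3(a). Suppose it holds for $\beta$. Corollary 4.2(b), applied to (O3), gives
$$\nabla_p\partial_p^\beta K(x,\nabla u_1(T,x))\cdot\nabla v(T,x)=0$$
for every solution of (3.2) for $S_1$ with data $(0,g)$, $g\in C^3$.

The value $v(T)$ can be any smooth function. Indeed, (3.2) with $\mathsf G'$ removed is still uniquely solvable, by (3.3) and the Fredholm alternative. Its solution solves the original problem with $g=v(T)-\mathsf G'\rho(T)\in C^3$. Thus (6.1) follows by induction.

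By analyticity, $K(x,\cdot)$ is affine. By (2.2), $K=0$.

**The running cost.** Lemma 4.3(b) now gives $F_1-F_2=c(m)$, with $c\circ\Phi=c$ on $\mathcal D$. So (O4) vanishes, and Corollary 4.2(b) gives
$$\langle\delta c(\Phi(\mu),\cdot),\rho(T)\rangle=0$$
for all data $(0,g)$. Choose $g=\delta c(\Phi(\mu),\cdot)$. By Lemma 3.3(iii), this function is constant, so the derivative of $c$ vanishes at $\Phi(\mu)$.

Differentiating $c=c\circ\Phi$ shows that the derivative of $c$ vanishes at every $\mu\in\mathcal D$. Hence $c$ is constant on $\mathcal D$, and by density on $\mathcal P$. Finally, $0=U_1(0,\cdot,\cdot)-U_2(0,\cdot,\cdot)=cT$, so $F_1=F_2$. ∎

The proofs in Sections 5.2 and 6 hold for either choice of $(\mathcal S,q)$ made in Section 4. This completes the proof of Theorem 2.3(i).
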